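# Tensor Programs Are Complete: Low-Rank Gradients Force Few Matrix Multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-width theory covers "any architecture" in the sense of any architecture that can be written as a tensor program. We determine which functions are limits of such programs, without looking at how they are computed. The weight gradient of a program has bounded rank. We prove a converse: any function of Gaussian matrices whose gradient has bounded nuclear norm is close to a function of boundedly many adaptive matrix-vector products, with a bound independent of width. For an embedding that is $L$-Lipschitz in operator norm, $k$ products achieve mean square error $4L^2/k$ at large width, which is optimal up to the constant. We then show that, up to subsequences and vanishing errors, the limits of Netsor⊤ programs are *exactly* the permutation-equivariant architectures that are uniformly continuous in operator norm. Along a subsequence, each such architecture has a Master Theorem and, unless its gradients shatter, a deterministic Neural Tangent Kernel (NTK). We also give an exact criterion for gradient independence.

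## 1 Introduction

Yang [22] extended the NTK limit of Jacot et al. [14] to all standard architectures. The argument has two steps.

**Express.** Write the network in Netsor⊤, a language of matrix-vector products and coordinatewise nonlinearities.

**Compute.** Apply a Master Theorem, which gives the infinite-width limit of the program.

The second step is a theorem. The first is checked by hand, one architecture at a time. It says nothing about a layer defined by a variational problem, or about a layer that has not been invented yet. So we ask:

> *Is the language complete? Which properties of a function force it to be a tensor program?*

**Our contributions.** We start from the canonical decomposition of [22], which writes the gradient in a weight matrix as a sum of boundedly many rank-one terms $dy\,z^\top$. We show that it can be read backwards.

1. A function whose gradient has bounded nuclear norm is nearly determined by boundedly many matrix-vector products (Theorem 6.1). No symmetry or Lipschitz condition is needed, and the output may have any dimension.
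2. The same holds for every embedding that is uniformly continuous in operator norm. In the Lipschitz case we find the optimal order of the number of products (Theorem 6.2).
3. Symmetry and uniform continuity characterize the limits of Netsor⊤ programs (Theorem 7.2).
4. The NTK limit extends to this class when gradients do not shatter. The gradient independence assumption (GIA) gets an intrinsic test (Theorem 7.3).

## 2 Background

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. For arrays with $n$ rows, $\|x\|_{\rm rms}=\|x\|/\sqrt n$. Also $|X|=(X^\top X)^{1/2}$ and $P^\perp=I-P$. Constants $C$ are absolute, and constants $C_p$ depend only on $p$.

**Weights.** There are $p$ matrices $W^i=\omega^i/\sqrt n$ of size $n\times n$, where the $\omega^i$ have independent standard Gaussian entries. We regard the tuples $W$ and $\omega$ as block-diagonal matrices.

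For a function $H(\omega)\in\mathbb R^N$, take independent readout weights $v\sim\mathcal N(0,I_N)$ and put
$$f=v^\top H,\qquad X=\nabla_\omega f,\qquad \operatorname{Var}H=\mathbb E\|H-\mathbb EH\|^2 .$$
We call $X$ the *gradient of $H$*. For an embedding $F\in\mathbb R^n$ we take $H=F/\sqrt n$, so that $f$ is the usual network output.

**Queries.** A *query* returns $W^iu$ or $W^{i\top}u$. The matrix, the side and the vector $u$ may be any measurable function of earlier answers. The queries and answers form a *transcript* $D$. Define
$$\operatorname{err}_k(H)=\inf\ \mathbb E\|H-\mathbb E[H\mid D]\|^2,$$
where the infimum is over strategies making at most $k$ queries.

**Programs.** A Netsor⊤ program starts from the $W^i$ and from independent standard Gaussian vectors $b^1,\dots,b^q$, $q\ge1$. It forms new vectors by **MatMul** ($x\mapsto W^ix$ or $W^{i\top}x$) and **Nonlin** (a polynomially bounded $\phi:\mathbb R^r\to\mathbb R$, applied coordinatewise). The program does not depend on $n$.

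**Fact 2.1** (Master Theorem [23, Theorem 2.10]). *For vectors $x^1,\dots,x^r$ of a program there is an explicit law $\mu$ on $\mathbb R^r$, with all moments finite, such that $\frac1n\sum_\alpha\psi(x^1_\alpha,\dots,x^r_\alpha)\to\int\psi\,d\mu$ almost surely for every polynomially bounded $\psi$.*

## 3 Related Works

Master Theorems now come with rates [2, 25] and have been extended to standard attention [21]. Equilibrium models have been treated by unrolling a contraction [9]. Each of these works starts from a given computation, whereas we construct one.

Our closest predecessors compare classes of algorithms on random matrices. Jones and Pesenti [15] show that first-order iterations are asymptotically sums of tree-shaped polynomials. Montanari and Wein [19] reduce constant-degree estimation to trees, and hence to approximate message passing; see [11] for growing degree. Huang and Sellke [13] show that Frobenius-Lipschitz algorithms cannot optimize mean-field spin glasses better than message passing. The results [11, 13, 19] compare the best *performance* of two classes. We approximate a given function on the same weights, which is impossible for general low-degree or Frobenius-Lipschitz maps (Section 5).

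Theorem 6.1 is a matrix analogue of the theorems of Kahn, Kalai and Linial [16], Friedgut [10] and Austin [4]. Proposition C.2 has the shape of the influence inequality of [20]. Querying the most influential variable is a standard idea [1]. Here there is no preferred set of variables, and earlier answers create the directions to be queried. Control in operator norm is a design principle for architectures in [17, 24].

## 4 Warmup: Finding the First Query

Let $H=\langle A,\omega\rangle$ with $\|A\|_*\le a$. Querying the top $k$ right singular vectors of $A$ leaves the error
$$\sum_{i>k}\sigma_i(A)^2\le\frac{a^2}{k+1}.$$

For nonlinear functions the singular vectors of the gradient depend on the unknown weights. If $F=WW\mathbf 1$, then
$$X=\tfrac1n\big[v\,(W\mathbf 1)^\top+(W^\top v)\,\mathbf 1^\top\big].$$
The direction $W\mathbf 1$ is random, so we cannot begin with it. The direction $\mathbf 1$ is known in advance, and querying it reveals $W\mathbf 1$.

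Directions known in advance appear as large eigenvalues after averaging. For $s\in\{1,2\}$ we therefore define the *influence*
$$\operatorname{Inf}_s(H)=\max\big(\|\mathbb E|X|^s\|_{\rm op},\ \|\mathbb E|X^\top|^s\|_{\rm op}\big).$$

## 5 Every Architecture? The Issues and the Proposal

**Q1: Must some direction be known in advance?** The relevant directions could conceivably depend on each other in a cycle.

**Q2: Which notion of continuity is the right one?**

**Q3: Why should the queries be coordinatewise functions of earlier answers?**

**A1: Yes.** This is our main technical result, Proposition B.2.

> **Box 1: Key intuition.** A degree-$d$ term of $H$ is a tensor with $d$ pairs of indices, one for each factor of $\omega$. Think of each pair as an edge. If the gradient has low rank, cutting any edge splits the tensor into weakly linked halves. A finite graph in which every edge is a bridge is a forest, so it has a leaf. A leaf is a direction known in advance.

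**A2: Continuity in operator norm.** The map $F_\alpha=\omega_{\alpha\alpha}$ is linear, permutation-equivariant, and satisfies $\|F\|_{\rm rms}\le\|W\|$. Yet $k$ queries leave an error of at least $1-k/n$, by (A.2). So neither low degree nor Frobenius continuity suffices.

**A3: By symmetry.** A positive semidefinite matrix of bounded trace that is invariant under permutations within large groups of neurons can have large eigenvalues only on vectors constant on each group.

## 6 The Converse of the Canonical Decomposition

For $t\in(0,1)$ let $H_t(\omega)=\mathbb E_\zeta H(\sqrt{1-t^2}\,\omega+t\zeta)$, where $\zeta$ is an independent copy of $\omega$.

**Theorem 6.1** (Low-rank gradients and few queries). *Let $n,p,N$ be arbitrary and let $H$ be square integrable.*

*(a) If $H$ is weakly differentiable and $\mathbb E\|X\|_*^2\le a^2$, then for all $k\ge2$,*
$$\operatorname{err}_k(H)\le\frac{Ca^2}{(\log k)^{1/3}}.$$

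*(b) Conversely, if $H$ is a function of $k$ queries, the gradient $X_t$ of $H_t$ satisfies $\mathbb E\|X_t\|_*^2\le(k/t)^2\,\mathbb E\|H\|^2$.*

*(c) There is $c>0$ such that, for arbitrarily large $a$, some $H$ as in (a) has $\operatorname{err}_k(H)\ge c$ for all $k\le e^{a^2/8}$.*

Thus, among functions insensitive to small noise, being close to a function of few queries is equivalent to being close to a function whose gradient has small nuclear norm. The cost is exponential in general. For Lipschitz embeddings it is only quadratic.

A *modulus* is a nondecreasing concave function $\varpi:[0,\infty)\to[0,\infty)$ with $\varpi(0+)=0$.

**Theorem 6.2** (Stable embeddings). *Suppose $F(W)\in\mathbb R^n$ satisfies $\|F(W)-F(W')\|_{\rm rms}\le\varpi(\|W-W'\|_{\rm op})$.*

*(a) For each $\varepsilon>0$ there is $k=k(\varpi,p,\varepsilon)$, independent of $n$, with $\operatorname{err}_k(F/\sqrt n)\le\varepsilon$.*

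*(b) If $\varpi(x)=Lx$ and $n\ge2$, then*
$$\operatorname{err}_k(F/\sqrt n)\le\frac{4L^2}{k+1}+\frac{C_pL^2}{(\log n)^{1/3}}.$$

*(c) For $2\le 2k\le n$, some $F$ as in (b) has $\operatorname{err}_k(F/\sqrt n)\ge \frac{L^2}{4k}-\frac{L^2}{2n}$.*

## 7 Netsor⊤ Is Complete

Let $\theta=(W,b)$ and $\|\theta\|_\circ=\max(\|W\|_{\rm op},\max_j\|b^j\|_{\rm rms})$. A permutation matrix $\pi$ acts by $W^i\mapsto\pi W^i\pi^\top$ and $b^j\mapsto\pi b^j$.

**Definition 7.1.** An *architecture* is a sequence of measurable maps $F_n(\theta)\in\mathbb R^n$. It is

- *symmetric* if $F_n(\pi\theta)=\pi F_n(\theta)$ for all $\pi$;
- *stable* if $\sup_n\|F_n(0)\|_{\rm rms}<\infty$ and $\|F_n(\theta)-F_n(\theta')\|_{\rm rms}\le\varpi(\|\theta-\theta'\|_\circ)$ for one modulus $\varpi$;
- a *limit of programs* along a sequence of widths if for each $\varepsilon>0$ some program vector $\hat F$ satisfies $\limsup\Pr(\|F_n-\hat F\|_{\rm rms}>\varepsilon)\le\varepsilon$ along it.

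A map that is stable only on $\{\|\theta\|_\circ\le3\}$ can be composed with the radial retraction onto that ball. The retraction is 2-Lipschitz, and it changes nothing with probability tending to one.

**Theorem 7.2** (Completeness).

*(a) Let $F$ be symmetric and stable. Every sequence of widths tending to infinity has a subsequence along which, for each $\varepsilon>0$, some program with smooth Lipschitz nonlinearities satisfies*
$$\limsup\mathbb E\|F_n-\hat F\|_{\rm rms}^2\le\varepsilon.$$
*If $\varpi(x)=Lx$ with $L>0$, then $k\ge1$ MatMuls suffice for $\varepsilon=4L^2/k$.*

*(b) Conversely, if $F$ is a limit of programs along a sequence of widths, there is a symmetric stable $\tilde F$ with $\|F_n-\tilde F_n\|_{\rm rms}\to0$ in probability along it.*

Subsequences are unavoidable, since Definition 7.1 does not relate different widths.

**Example.** Consider the layer
$$F_n(W,b)=\operatorname*{argmin}_{\|x\|_{\rm rms}\le1}\Big\{\tfrac12\|x\|_{\rm rms}^2-\tfrac1nb^\top x+\tfrac1n\max_{\sigma\in\{\pm1\}^n}\sigma^\top(W\sigma+x)\Big\}.$$
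Unrolling subgradient descent does not give a tensor program, because each step needs the ground state of a spin glass. But the objective is strongly convex and changes by at most $2\|\theta-\theta'\|_\circ$ when $\theta$ changes. So $F$ is symmetric and stable with $\varpi(x)=2\sqrt x$, and Theorem 7.2 applies.

**Back to the NTK.** Give each input $\xi$ in a finite set a symmetric stable embedding $F^\xi$, all on the same parameters. Put $f^\xi=v^\top F^\xi/\sqrt n$ and $\vartheta=(\omega,b)$. The NTK is
$$\Theta(\xi,\bar\xi)=\langle\nabla_{\vartheta,v}f^\xi,\nabla_{\vartheta,v}f^{\bar\xi}\rangle.$$
Borrowing a term from [5], we call the gradients *unshattered* if each $f=f^\xi$ is weakly differentiable, $\sup_n\mathbb E\|\nabla_\vartheta f\|^2<\infty$, and, for an independent copy $\vartheta'$,
$$\lim_{t\to0}\limsup_n\ \mathbb E\big\|(\nabla_\vartheta f)(\vartheta,v)-(\nabla_\vartheta f)(\sqrt{1-t^2}\,\vartheta+t\vartheta',v)\big\|^2=0.\tag{7.1}$$

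**Theorem 7.3** (NTK for every symmetric stable architecture). *Every sequence of widths tending to infinity has a subsequence along which the following hold.*

*(a) The empirical law of the coordinates $(F^\xi_\alpha)_\xi$ converges in probability, in 2-Wasserstein distance, to a deterministic law. The outputs converge in law to a Gaussian vector.*

*(b) Suppose the gradients are unshattered. For each $\varepsilon>0$ there are programs with smooth Lipschitz nonlinearities, possibly using extra untrained Gaussian parameters, whose outputs satisfy*
$$\limsup\mathbb E\|\nabla_{\vartheta,v}(f^\xi-\hat f^\xi)\|^2\le\varepsilon.$$
*The NTK converges in probability to a deterministic kernel, which is the limit of the infinite-width NTKs of these programs.*

*(c) (Intrinsic GIA Check.) The programs in (b) can be taken without transposes if and only if, for every input,*
$$\mathbb E\big\|\mathbb E_v[XX^\top]\big\|_{\rm op}\to0.\tag{7.2}$$

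Under (7.2) the backward passes of the programs are BP-like in the sense of [22], so the GIA rules of that paper compute their kernels. The condition says that no direction chosen without seeing $v$ carries a fixed share of the backpropagated signal.

*Remark 7.4 (Shattering must be excluded).* The architecture $F_n(b)=n^{-1}\sin(\sum_\alpha b_\alpha)\sin(nb)$ is symmetric and 2-Lipschitz. Its NTK is $\frac12\sin^2(\sum_\alpha b_\alpha)+o(1)$ in probability, which stays random.

**Guide to the Appendix.** Appendix A collects tools. Appendix B proves the influence inequality and Theorem 6.1. Appendices C, D and E prove Theorems 6.2, 7.2 and 7.3.

## 8 Conclusion

Tensor programs capture every infinite-width limit of a symmetric stable architecture at Gaussian initialization. The reason is that a function with a low-rank gradient always has a direction that can be queried first. Our programs are obtained by an existence argument, and we make no claim about training. We do not know whether the exponent $1/3$ in Theorem 6.1 can be raised to $1$.

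## A Theoretical Tools

We use Hermite expansions, the Gaussian Poincaré inequality, and the following standard facts.

- Each moment of $\|W\|_{\rm op}$ is bounded uniformly in $n$, and $\|W\|_{\rm op}\to2$ almost surely.
- Mirsky's inequality: $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|^2$.
- The Araki–Yamagami inequality [3]: $\||A|-|B|\|\le\sqrt2\|A-B\|$.
- The contraction principle: for independent standard Gaussians $g_i$, the quantity $\mathbb E\|\sum_ic_ig_iE_i\|_{\rm op}^2$ is nondecreasing in each $|c_i|$.

### A.1 Gaussian Conditioning and Greedy Querying

Given a transcript $D$, let $P$ and $Q$ be the block-diagonal projections onto the vectors queried against $W$ and $W^\top$ respectively. The matrix $W_D=W-Q^\perp WP^\perp$ is determined by $D$. Conditioning on one answer at a time, as in [7, 22], gives
$$W\mid D\ \overset d=\ W_D+Q^\perp ZP^\perp,\tag{A.1}$$
where $Z$ is an independent copy of $W$. In particular, for $p=1$,
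$$\operatorname{Var}(\omega_{\alpha\beta}\mid D)=Q^\perp_{\alpha\alpha}P^\perp_{\beta\beta}\ge1-Q_{\alpha\alpha}-P_{\beta\beta}.\tag{A.2}$$

The *slice* of a smooth $H$ is $H_D(\zeta)=H(\sqrt nW_D+Q^\perp\zeta P^\perp)$. Its gradient $X_D$ has the conditional law of $Q^\perp XP^\perp$. Its *influence blocks* are the $2p$ diagonal blocks of $\mathbb E_{\zeta,v}|X_D|^s$ and $\mathbb E_{\zeta,v}|X_D^\top|^s$. Each block corresponds to one matrix and one side, and annihilates the earlier queries of that type.

Let $\Phi_j=\mathbb E\operatorname{tr}|Q^\perp XP^\perp|^s$ after $j$ queries.

**Lemma A.1.** *Querying $y\neq0$ in a block $I(D)$ gives*
$$\Phi_j-\Phi_{j+1}\ge\tfrac12\mathbb E\big[y^\top I(D)y/\|y\|^2\big].$$
*Consequently, if $\mathbb E\operatorname{Var}H_D\le\Lambda\,\mathbb E\operatorname{Inf}_s(H_D)+\eta$ for every strategy, then*
$$\operatorname{err}_k(H)\le\frac{2\Lambda\Phi_0}{k+1}+\eta.$$

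*Proof.* For a unit vector $u$, put $R=I-uu^\top$. For any matrix $A$,
$$\operatorname{tr}|AR|^s\le\operatorname{tr}|A|^s-\tfrac12u^\top|A|^su.$$
This is immediate for $s=2$. For $s=1$ it follows from
$$\|AR\|_*\le\||A|^{1/2}\|\,\||A|^{1/2}R\|\le\tfrac12\big(\operatorname{tr}|A|+\operatorname{tr}(R|A|)\big).$$
Take $u$ to be the normalized part of $y$ orthogonal to earlier queries of its type. Then $u^\top I(D)u\ge y^\top I(D)y/\|y\|^2$. If that part vanishes, the first claim is trivial.

Now always query a top eigenvector of the block of largest norm. Then $\mathbb E\operatorname{Var}H_{D_j}\le2\Lambda(\Phi_j-\Phi_{j+1})+\eta$. The left side is nonincreasing in $j$. Sum over $j=0,\dots,k$. ∎

### A.2 Matrix Chaos

Let $S$ be a tensor with a row index, a column index and $m$ further indices. A *cut* $K$ assigns each further index to the rows or to the columns, giving a matrix $S_K$. Put $\nu(S)=\max_K\|S_K\|_{\rm op}$. Let $Y$ be the random matrix obtained by contracting the further indices with independent standard Gaussian vectors $g^1,\dots,g^m$.

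Write $\operatorname{mass}_\tau(A)$ for the $\ell^2$ norm of those singular values of $A$ that exceed $\tau$.

**Lemma A.2.**

*(i) $\mathbb E\|Y\|_{\rm op}^4\le64^m\|S\|^2\nu(S)^2$.*

*(ii) Suppose $\|S\|\le1$ and $\operatorname{mass}_\tau(S_K)\le\mu$ for every cut. For each $\varepsilon>0$ there is $S'$ with*
$$\|S'\|\le\|S\|,\qquad\|S-S'\|\le8^m(\mu+\varepsilon),\qquad\nu(S')\le\tau/\varepsilon.$$

Part (ii) removes large singular values from all cuts at once. The proof iterates a truncated noncommutative Khintchine inequality. For inequalities of this kind see [8, 18], and for their iteration see [6, 12].

*Proof.* Let $\psi_\tau(A)=\sum_i\min(\sigma_i(A)^2,\sigma_i(A)^4/\tau^2)$. We claim
$$\mathbb E\psi_\tau(Y)\le32^m\sum_K\psi_\tau(S_K).\tag{A.3}$$

First let $m=1$, so $Y=\sum_eg_eA_e$. Put $R=\sum A_eA_e^\top$ and $R'=\sum A_e^\top A_e$. Let $\Pi,\Pi'$ be their spectral projections onto $[0,\tau^2]$, and let $Y'=\Pi Y\Pi'=\sum g_eB_e$. Then
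$$\mathbb E\|Y-Y'\|^2\le\operatorname{tr}(R\Pi^\perp)+\operatorname{tr}(R'\Pi'^\perp).$$
By Wick's formula,
$$\mathbb E\operatorname{tr}(Y'Y'^\top)^2=\Big\|\sum B_eB_e^\top\Big\|^2+\Big\|\sum B_e^\top B_e\Big\|^2+\sum_{e,e'}\operatorname{tr}\big[(B_eB_{e'}^\top)^2\big].$$
The last sum is at most $\sum\|B_eB_{e'}^\top\|^2=\|\sum B_e^\top B_e\|^2$. So the total is at most $2\|R\Pi\|^2+2\|R'\Pi'\|^2$.

For $\sigma,\sigma'\ge0$ we have $\min(\sigma^2,\sigma^4/\tau^2)\le4(\sigma-\sigma')^2+16\sigma'^4/\tau^2$. Together with Mirsky's inequality, this gives (A.3) for $m=1$. For general $m$, apply this case to one Gaussian vector at a time, conditionally on the others.

For (i), multiply (A.3) by $\tau^2$ and let $\tau\to\infty$.

For (ii), obtain $Y^\flat$ from $Y$ by deleting the singular values above $\tau/\varepsilon$. Set $S'=\mathbb E[Y^\flat\otimes g^1\otimes\dots\otimes g^m]$. Bessel's inequality gives $\|S'\|\le\|S\|$ and
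$$\|S-S'\|^2\le\mathbb E\psi_{\tau/\varepsilon}(Y)\le64^m(\mu^2+\varepsilon^2).$$
For unit tensors $x,y$ on the two sides of a cut, $x^\top S'_Ky=\mathbb E[x(g)^\top Y^\flat y(g)]$, where $x(g),y(g)$ are their Gaussian contractions. Both have unit second moment, so this is at most $\tau/\varepsilon$. ∎

## B Proof of Theorem 6.1

### B.1 The Influence Inequality

**Definition B.1.** A function $H$ with $H,X\in L^2$ is *$(\varepsilon,a)$-tame* if
$$|\mathbb E\langle X,Y\rangle|\le\varepsilon(\mathbb E\|Y\|^2)^{1/2}+a(\mathbb E\|Y\|_{\rm op}^2)^{1/2}$$
for every random matrix $Y$ that is linear in $v$. The coefficients of $Y$ may depend on $\omega$ and on other randomness, all jointly independent of $v$.

If $\mathbb E\|X\|_*^2\le a^2$, then $H$ is $(0,a)$-tame.

**Proposition B.2.** *There is an absolute $C_0$ with the following property. Let $M\ge1$ be an integer, $\varepsilon=e^{-C_0M^2}$ and $a\ge1$. If $\mathbb E\|X\|^2\le1$ and $H$ is $(\varepsilon,a)$-tame, then*
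$$\operatorname{Var}H\le\frac2M+\Big(\frac{a^2}{\varepsilon^4}\Big)^{2M+2}\operatorname{Inf}_2(H).$$

*Proof.* Put $\lambda=\varepsilon^4/a^2$. Since $\operatorname{Var}H\le1$, we may assume $\operatorname{Inf}_2(H)\le\lambda^{2M+2}$. Complete $\omega$ to a full $pn\times pn$ Gaussian matrix, with $H$ ignoring the new entries.

Let $T^d=\mathbb E\nabla^dH/\sqrt{d!}$, interpreted through Hermite coefficients. It has an output index and $d$ *edges*, each consisting of a row index and a column index. It is symmetric in the edges. We have
$$\operatorname{Var}H=\sum_{d\ge1}\|T^d\|^2,\qquad\sum_dd\|T^d\|^2=\mathbb E\|X\|^2\le1.$$
Degrees above $M$ contribute at most $1/M$. It therefore suffices to show
$$\|T^d\|\le C^{d^2}\varepsilon\qquad(1\le d\le M),\tag{B.1}$$
with $C$ independent of $C_0$. Fix $d$ and write $T=T^d$. For a set $A$ of indices, $T_A$ is the matrix with rows indexed by $A$ and columns indexed by the rest.

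**Step 1: every edge is a bridge.** Let $S$ have the shape of $T$, and fix an edge $j$. Use the two indices of $j$ as row and column in Lemma A.2. The further indices are the output index and the other $d-1$ edges. Call the resulting norm $\nu_j(S)$. We claim
$$|\langle T,S\rangle|\le C^d\big(\varepsilon\|S\|+a^2\nu_j(S)/\varepsilon\big).\tag{B.2}$$

Write $\omega=(G_1+\dots+G_d)/\sqrt d$ with independent standard Gaussian matrices $G_i$. Form $Y$ by contracting the output index of $S$ with $v$ and each edge $i\ne j$ with $G_i$. Gaussian integration by parts gives
$$\mathbb E\langle X,Y\rangle=d^{-(d-1)/2}\sqrt{d!}\,\langle T,S\rangle,$$
first for polynomial $H$ and then by density. The prefactor is at least $e^{-d/2}$. By tameness and Lemma A.2(i),
$$|\langle T,S\rangle|\le C^d\big(\varepsilon\|S\|+a\|S\|^{1/2}\nu_j(S)^{1/2}\big).$$
The AM–GM inequality yields (B.2).

**Step 2: there are no leaves.** For $m<d$, a *branch of size $m$* consists of one index of some edge, called its *stem*, together with $m$ other complete edges. The set of all indices is the branch of size $d$, with the output index as its stem. Put
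$$\tau_m=\lambda^{d+1-m},\qquad\mu_m=\max\{\operatorname{mass}_{\tau_m}(T_A):A\text{ is a branch of size at most }m\}.$$
If $A$ is a single column index, the Hermite expansion gives $T_AT_A^\top\preceq\mathbb EX^\top X$, and similarly for a row index. Hence $\|T_A\|_{\rm op}\le\lambda^{M+1}\le\tau_0$, so $\mu_0=0$.

**Step 3: induction on branches.** We show
$$\mu_m\le C^d(\mu_{m-1}+\varepsilon)\qquad(1\le m\le d).\tag{B.3}$$
Since $\tau_m\ge\tau_{m-1}$, only branches $A$ of size exactly $m$ need attention. Let $x$ be the stem of $A$, and let $j$ be a complete edge of $A$.

Let $B_1,\dots,B_r$ be the right singular vectors of $T_A$ with singular value above $\tau_m$. Then $r\le\tau_m^{-2}$. Define
$$\tilde T=\sum_{\ell\le r}(T_AB_\ell)\otimes e_\ell,\qquad\text{so that}\qquad\|\tilde T\|=\operatorname{mass}_{\tau_m}(T_A).$$

View $\tilde T$ as in Lemma A.2, with row and column taken from $j$. The further indices are the other $m-1$ edges and the merged index $(x,\ell)$. In any cut, the side $K$ not containing $(x,\ell)$ is a branch of size at most $m-1$. Since $\tilde T_K\tilde T_K^\top\preceq T_KT_K^\top$, we have $\operatorname{mass}_{\tau_{m-1}}(\tilde T_K)\le\mu_{m-1}$.

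Lemma A.2(ii) now gives $\tilde S=\sum_\ell S_\ell\otimes e_\ell$ with
$$\|\tilde S\|\le\|\tilde T\|,\qquad\|\tilde T-\tilde S\|\le8^d(\mu_{m-1}+\varepsilon),\qquad\|\tilde S_K\|_{\rm op}\le\tau_{m-1}/\varepsilon$$
for all these $K$. Put $S=\sum_\ell S_\ell\otimes B_\ell$. Then $\|S\|=\|\tilde S\|$ and $\langle T,S\rangle=\langle\tilde T,\tilde S\rangle$.

A cut of $S$ at $j$ splits $A$ into one such $K$ and its complement. It also turns each $B_\ell$ into a matrix $\hat B_\ell$ of Frobenius norm one. Up to transposition, the resulting matrix is $\sum_\ell(S_\ell)_K\otimes\hat B_\ell$. Writing it as a block row times a block column bounds its operator norm by
$$\Big\|\sum_\ell(S_\ell)_K(S_\ell)_K^\top\Big\|_{\rm op}^{1/2}\Big\|\sum_\ell\hat B_\ell^\top\hat B_\ell\Big\|_{\rm op}^{1/2}\le\|\tilde S_K\|_{\rm op}\sqrt r\le\frac\lambda\varepsilon.$$
Thus $a^2\nu_j(S)/\varepsilon\le\varepsilon^2$. By (B.2),
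$$\|\tilde T\|^2\le|\langle T,S\rangle|+\|\tilde T\|\,\|\tilde T-\tilde S\|\le C^d\big((\mu_{m-1}+\varepsilon)\|\tilde T\|+\varepsilon^2\big).$$
Solving this quadratic inequality gives (B.3).

Finally, $\|T\|\le\mu_d+\tau_d$ and $\tau_d\le\varepsilon$. Iterating (B.3) proves (B.1). ∎

By scaling, every weakly differentiable $H\in L^2$ satisfies, for all $M$,
$$\operatorname{Var}H\le\frac2M\,\mathbb E\|X\|_*^2+e^{C_1M^3}\operatorname{Inf}_2(H),\tag{B.4}$$
where $C_1$ is absolute.

### B.2 Part (a)

As $t\to0$ we have $H_t\to H$ in $L^2$. Smoothing does not increase $\mathbb E\|X\|_*^2$, so we may assume $H$ is smooth. Projections do not increase the nuclear norm either. Applying (B.4) to the slices and using Lemma A.1 with $s=2$ gives
$$\operatorname{err}_k(H)\le\frac{2a^2e^{C_1M^3}}{k+1}+\frac{2a^2}M.$$
Take $M=\lfloor(\log k/(2C_1))^{1/3}\rfloor$. If this is zero, use $\operatorname{Var}H\le a^2$ instead. ∎

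### B.3 Part (b)

Fix $v$, so that $f$ is a scalar function of the transcript. Let $Y(\omega)$ be a bounded block-diagonal matrix field, and put $U=Y_t$ and $\rho=\sqrt{1-t^2}$. Then
$$\mathbb E\langle\nabla f_t,Y\rangle=\rho\,\mathbb E[f\,\delta],\qquad\delta=\langle U,\omega\rangle-\operatorname{tr}\nabla U.$$

In the space of block-diagonal matrices, let $\Pi_j$ project onto the directions newly revealed by query $j$, and let $\Pi_\infty$ project onto those never revealed. Split $\delta$ into the terms $\delta_j=\langle U,\Pi_j\omega\rangle-\operatorname{tr}(\Pi_j\nabla U)$. By (A.1) and integration by parts, $\mathbb E[\delta_\infty\mid D]=0$.

Given the first $j-1$ answers, $\Pi_j$ is fixed and $\delta_j$ is a Gaussian divergence. The standard second moment bound for divergences gives
$$\mathbb E\delta_j^2\le\mathbb E\|\Pi_jU\|^2+\mathbb E\|\Pi_j\nabla U\|^2.$$
The range of $\Pi_j$ consists of matrices of rank at most one, so $\|\Pi_jY\|\le\|Y\|_{\rm op}$. Also $\nabla U=(\rho/t)\,\mathbb E_\zeta[Y(\rho\omega+t\zeta)\otimes\zeta]$. The inequalities of Jensen and Bessel yield
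$$\mathbb E\delta_j^2\le(1+\rho^2/t^2)\,\mathbb E\|Y\|_{\rm op}^2=t^{-2}\,\mathbb E\|Y\|_{\rm op}^2.$$
Hence $|\mathbb E\langle\nabla f_t,Y\rangle|\le(k/t)(\mathbb Ef^2)^{1/2}(\mathbb E\|Y\|^2_{\rm op})^{1/2}$. Use duality, square, and average over $v$. ∎

### B.4 Part (c)

Take $p=N=1$, $a=\sqrt{2\log n}$ and $H=\tanh(a(\max_\alpha\omega_{\alpha\alpha}-\beta_n))$. Choose $\beta_n$ so that the argument of $\tanh$ converges to the Gumbel law. Then $\mathbb E\|X\|_*^2\le a^2$, and $\operatorname{Var}H$ has a positive limit.

Let $k\le n^{1/4}=e^{a^2/8}$. Given $D$, the diagonal $g$ of $\omega$ has law $\mathcal N(\bar g,I-\Sigma)$ with $0\preceq\Sigma\preceq I$. By (A.2), $\operatorname{tr}\Sigma\le k$, and so $\mathbb E\|\bar g\|^2\le k$. Realize $g=\bar g+z-Rz$, where $z$ is standard Gaussian and independent of $D$, and $R=I-(I-\Sigma)^{1/2}$. Then $\|R\|^2\le k$.

Let $J=\operatorname{argmax}_\alpha z_\alpha$, which is uniform and independent of $D$. Then $\mathbb E\bar g_J^2\le k/n$. Applying Cauchy–Schwarz to each event $\{J=\alpha\}$ gives $\mathbb E(Rz)_J^2\le\sqrt3\,k/\sqrt n$. Therefore $\mathbb E(\max z-\max g)_+=O(n^{-1/8})$.

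The two maxima have equal means, so $\mathbb E|\max z-\max g|=O(n^{-1/8})$. Thus the bounded variable $H$ is $o(1)$-close in $L^2$ to a variable independent of $D$, uniformly over strategies. ∎

## C Proof of Theorem 6.2

### C.1 Stability Gives Tame Gradients

We allow $F$ to depend on $b$ as well, with modulus $\varpi$ in $\theta$. Put
$$F_t(W,b)=\mathbb E_ZF(\rho W+tZ,b),\qquad\rho=\sqrt{1-t^2},\quad Z=\zeta/\sqrt n.$$
This map is smooth in $W$, has modulus $\varpi$, and is symmetric if $F$ is. Concavity gives $\varpi(ct)\le(1+c)\varpi(t)$, so
$$\mathbb E\|F-F_t\|_{\rm rms}^2\le C_p\varpi(t)^2.\tag{C.1}$$

**Lemma C.1.** *Let $X(\theta,v)$ be the gradient of $H=F_t/\sqrt n$. The following hold for all $\theta,\theta'$.*

*(i) $\mathbb E_v\|X(\theta)\|^2\le B^2$ with $B=1+C_p\varpi(t)/t$, and $\mathbb E_v\|X(\theta)-X(\theta')\|^2\le\varpi(\|\theta-\theta'\|_\circ)^2/t^2$.*

*(ii) For each $\varepsilon>0$ there is $a=a(\varpi,p,t,\varepsilon)$ such that the inequality of Definition B.1 holds at fixed $\theta$, with expectations over $v$ only.*

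*(iii) If $\varpi(x)=Lx$, then $\|X(\theta,v)\|_*\le L\|v\|_{\rm rms}$.*

*Proof.* We have $\nabla_\omega F_t=(\rho/t)\,\mathbb E[F(\rho W+tZ,b)\otimes\zeta]$, and a constant may be subtracted from $F$ in this formula. Bessel's inequality gives (i). Part (iii) is the duality between the operator and nuclear norms.

For (ii), we may take $Y$ block diagonal, since deleting the other blocks increases neither norm. Normalize $\mathbb E_v\|Y\|^2=1$. Take the singular value decomposition of the linear map $v\mapsto Y$:
$$Y=\sum_{i\le n}\sigma_i(w_i^\top v)E_i,\qquad\sum_i\sigma_i^2=1.$$
Put $\zeta_i=\langle\zeta,E_i\rangle$. Then $\mathbb E_v\langle X,Y\rangle=\sum_i\sigma_ih_i$, where
$$h_i=\frac\rho{t\sqrt n}\,\mathbb E\big[\zeta_i\,w_i^\top F(\rho W+tZ,b)\big],\qquad\sum_ih_i^2\le B^2.$$

Fix $\kappa>0$ and let $\mathcal I=\{i:\sigma_i>\kappa/\sqrt n\}$. The indices outside $\mathcal I$ contribute at most $\kappa B$.

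Put $\Delta=\sum_{i\in\mathcal I}\zeta_iE_i/\sqrt n$. The contraction principle gives $\mathbb E\|\Delta\|_{\rm op}^2\le\kappa^{-2}\,\mathbb E_v\|Y\|_{\rm op}^2$. The vector $F(\rho W+t(Z-\Delta),b)$ is independent of $(\zeta_i)_{i\in\mathcal I}$, so we may subtract it in the formula for these $h_i$. By Bessel's inequality,
$$\sum_{i\in\mathcal I}h_i^2\le t^{-2}\,\mathbb E\,\varpi(t\|\Delta\|_{\rm op})^2.$$
Choose $L'$ with $\varpi(x)\le t\kappa+L'x$ for all $x$. Altogether,
$$|\mathbb E_v\langle X,Y\rangle|\le\kappa(B+1)+(L'/\kappa)(\mathbb E_v\|Y\|_{\rm op}^2)^{1/2}.$$
Take $\kappa=\varepsilon/(B+1)$. ∎

These bounds are pointwise in $\theta$, so they pass to every slice with $b$ fixed. Apply Proposition B.2 to $H_D/B$. For each $\eta>0$ it gives $\Lambda=\Lambda(\varpi,p,t,\eta)$ with
$$\operatorname{Var}H_D\le\Lambda\operatorname{Inf}_2(H_D)+\eta.\tag{C.2}$$
Part (a) follows from (C.1), (C.2) and Lemma A.1, choosing $t$, $\eta$ and $k$ in that order.

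### C.2 The Sharp Influence Inequality

**Proposition C.2.** *Let $\varpi(x)=Lx$, $n\ge2$ and $t\ge n^{-1/8}$. Every slice $H$ of $F_t/\sqrt n$ satisfies*
$$\operatorname{Var}H\le2L\operatorname{Inf}_1(H)+CL^2(\log n)^{-1/3}.$$

*Proof.* Let $X$ be the gradient of the slice. Let $P_0,Q_0$ be the spectral projections of $\mathbb EX^\top X$ and $\mathbb EXX^\top$ onto eigenvalues above $L^2n^{-1/8}$. Both have rank at most $n^{1/8}$, because $\mathbb E\|X\|^2\le L^2$.

**The other directions carry little variance.** Put $H^\circ=\mathbb E[H\mid Q_0^\perp\omega P_0^\perp]$. Its gradient is a conditional expectation of $Q_0^\perp XP_0^\perp$. By Jensen's inequality, its nuclear norm has second moment at most $L^2$, and $\operatorname{Inf}_2(H^\circ)\le L^2n^{-1/8}$. Now (B.4), with $M$ a small multiple of $(\log n)^{1/3}$, gives $\operatorname{Var}H^\circ\le CL^2(\log n)^{-1/3}$. For bounded $n$ this follows from $\operatorname{Var}H^\circ\le L^2$.

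The conditional Poincaré inequality gives
$$\operatorname{Var}H\le\operatorname{Var}H^\circ+\mathbb E\|XP_0\|^2+\mathbb E\|Q_0X\|^2.$$

**The gradient concentrates on the range of $P_0$.** We have
$$\|XP_0\|^2=\operatorname{tr}\big(|X|^{1/2}P_0|X|^{1/2}\,|X|\big)\le\|P_0|X|P_0\|_{\rm op}\|X\|_*.\tag{C.3}$$
Fix unit vectors $u,u'$. By the Araki–Yamagami inequality and Lemma C.1(iii), $u^\top|X|u'$ is $\sqrt{2/n}\,L$-Lipschitz in $v$. By Lemma C.1(i), its average over $v$ is $\sqrt{2/n}\,L/t$-Lipschitz in $\omega$. Its variance is therefore at most $4L^2n^{-3/4}$.

Summing over the at most $n^{1/4}$ entries of $P_0|X|P_0$ in an orthonormal basis of the range of $P_0$ gives
$$\big(\mathbb E\|P_0|X|P_0\|_{\rm op}^2\big)^{1/2}\le\operatorname{Inf}_1(H)+2Ln^{-1/4}.$$
By (C.3) and Cauchy–Schwarz, $\mathbb E\|XP_0\|^2\le L\operatorname{Inf}_1(H)+2L^2n^{-1/4}$. The same argument applies to $Q_0X$. ∎

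For part (b), apply Lemma A.1 with $s=1$, $\Lambda=2L$ and $\Phi_0\le L$. Then use (C.1) with $t=n^{-1/8}$.

### C.3 Part (c)

Take $p=1$ and $m=2k$. Choose $j:[n]\to[m]$ with fibres of size at most $\lceil n/m\rceil$, and let $F_\alpha=L\omega_{\alpha,j(\alpha)}/\sqrt m$. This linear map is $L$-Lipschitz, since
$$\|F(W)\|_{\rm rms}^2\le\frac{L^2}m\sum_{i\le m}\|We_i\|^2\le L^2\|W\|_{\rm op}^2.$$
By (A.2), any $k$ queries leave an error of at least $\frac{L^2}m(1-k\lceil n/m\rceil/n)\ge\frac{L^2}{4k}-\frac{L^2}{2n}$. ∎

## D Proof of Theorem 7.2

### D.1 Part (a)

**Proof plan.** Fix $t$ and put $H=F_t/\sqrt n$. By (C.2), the slices satisfy $\operatorname{Var}H_D\le\Lambda\operatorname{Inf}_s(H_D)+\eta$ with $s=2$. In the Lipschitz case, Proposition C.2 gives this for large $n$ with $s=1$ and $\Lambda=2L$. We run the greedy strategy and show that each step can be made coordinatewise, with an arbitrarily small loss $\eta'$.

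**Inductive setup.** Suppose a program has been built. Let $D_n$ be the array whose columns are the $b^j$, the queries and the answers. Let $\mu$ be the limiting law of its rows, given by Fact 2.1. We maintain that the queries made to the same matrix on the same side are orthonormal in $L^2(\mu)$.

Let $\mathcal D$ be the set of arrays of this shape whose rms norm is at most a large constant and whose query Gram matrices, divided by $n$, are all $\succeq I/2$. Almost surely $D_n\in\mathcal D$ for large $n$.

Fix one weight matrix. Let $U,G$ collect its queries and answers, and let $U',G'$ collect those of its transpose. With $+$ denoting the pseudoinverse,
$$P=UU^+,\qquad Q=U'U'^+,\qquad W_D=GU^++(G'U'^+)^\top P^\perp.$$
These formulas make sense for every $D\in\mathcal D$. They are Lipschitz from rms norm to operator norm, uniformly in $n$. They define the influence blocks $I(D)$ and the conditional mean
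$$h(D)=\mathbb E_ZF_t(W_D+Q^\perp ZP^\perp,b).$$

By symmetry, $h(\pi D)=\pi h(D)$ and $I(\pi D)=\pi I(D)\pi^\top$. By stability, $h$ is bounded and uniformly continuous on $\mathcal D$ in rms norm. By Lemma C.1(i), and the Araki–Yamagami inequality when $s=1$, each $I$ is uniformly continuous into Frobenius norm. Also $\operatorname{tr}I(D)$ is at most $B^2$ for $s=2$, and at most $L$ for $s=1$. All these bounds are uniform in $n$.

**Quantizing the transcript.** Choose a finitely valued map $\kappa$ on rows that is close to the identity in $L^2(\mu)$, with each value having positive probability. Let $D_n^*$ be a deterministic array whose rows take these values with the same limiting frequencies.

By Fact 2.1, almost surely $\limsup\|D_n-\kappa(D_n)\|_{\rm rms}$ is small, and some permutation of $D_n^*$ differs from $\kappa(D_n)$ in only $o(n)$ rows. For a fine enough $\kappa$ we also have $D_n^*\in\mathcal D$ for large $n$.

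Call a maximal set of equal rows of $D_n^*$ a *cell*. Permutations within cells fix $D_n^*$. Hence $h(D_n^*)$ is constant on cells. Likewise, $I(D_n^*)$ is constant between any two distinct cells, and has the form $c_1I+c_2\mathbf 1\mathbf 1^\top$ within each cell.

So $I(D_n^*)$ preserves the cell-constant vectors. On the mean-zero vectors supported in a cell of size $n'$, it acts as a scalar that is at most $\operatorname{tr}I(D_n^*)/(n'-1)\to0$. Its norm is thus attained, up to $o(1)$, at a cell-constant vector of unit rms norm.

The cell values of this vector and of $h(D_n^*)$ are bounded. Pass to a subsequence along which the block of largest norm is fixed and these values converge. Approximate the two limiting step functions in $L^2(\mu)$ by smooth compactly supported functions $\phi$ and $\chi$, with $\int\phi^2d\mu=1$.

Put $y=\phi(D_n)$. If the approximations are fine enough, continuity and Fact 2.1 give, almost surely,
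$$\liminf\big[\tfrac1ny^\top I(D_n)y-\operatorname{Inf}_s(H_{D_n})\big]\ge-\eta',\qquad\limsup\|h(D_n)-\chi(D_n)\|_{\rm rms}\le\eta'.\tag{D.1}$$

**The next query.** Subtract from $\phi$ its projection in $L^2(\mu)$ onto the earlier queries of the chosen type. If the remainder is nonzero, normalize it and append the corresponding MatMul. This keeps the queries orthonormal and reveals the same information as querying $y$.

If the remainder is zero, then $y^\top I(D_n)y/n\to0$, because $I(D_n)$ annihilates earlier queries. In that case append nothing.

In both cases, Lemma A.1, (D.1) and boundedness of the influences give
$$\Phi_j-\Phi_{j+1}\ge\tfrac12\big(\mathbb E\operatorname{Inf}_s(H_{D_n})-\eta'\big)-o(1),$$
where $j$ now counts stages.

**The output.** Sum over $j=0,\dots,k$ as in Lemma A.1. Output $\hat F=\chi(D_n)$ at stage $k$. Its error against $F_t$ is the expected conditional variance plus $\mathbb E\|\mathbb E[F_t\mid D_n]-\chi(D_n)\|^2_{\rm rms}$. Stability bounds all moments of $\|F_t\|_{\rm rms}$, so (D.1) controls the second term. We obtain
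$$\limsup\mathbb E\|F_t-\hat F\|_{\rm rms}^2\le\frac{2\Lambda\sup_n\Phi_0}{k+1}+\eta+\Lambda\eta'+\eta'^2.$$

In general, use (C.1) and choose $t,\eta,k,\eta'$ in that order. In the Lipschitz case the first term is at most $4L^2/(k+1)$, and the other errors can be made small enough to stay below $4L^2/k$. Each accuracy needs finitely many subsequence extractions, so a diagonal argument handles all accuracies. ∎

### D.2 Part (b)

First, every program vector is approximated, in almost sure limiting rms distance, by vectors of programs with Lipschitz nonlinearities. This follows by induction on the program. For MatMul, use $\|W\|_{\rm op}\to2$. For Nonlin, approximate $\phi$ by a Lipschitz function in $L^2$ of the limiting law of its arguments, and then approximate the arguments sufficiently well.

We may therefore choose Lipschitz programs $\hat F^j$, $j\ge1$, satisfying Definition 7.1 with $\varepsilon=2^{-j-3}$. After composing with the retraction onto $\{\|\theta\|_\circ\le3\}$, each is symmetric and Lipschitz uniformly in $n$. By Fact 2.1, $\|\hat F^{j+1}-\hat F^j\|_{\rm rms}$ converges to a constant, which must be below $2^{-j}$.

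Let $c_j$ be the projection onto the rms ball of radius $2^{-j}$, and set
$$\tilde F=\hat F^1+\sum_{j\ge1}c_j(\hat F^{j+1}-\hat F^j).$$
The series converges uniformly in $n$ and $\theta$, so $\tilde F$ is symmetric and stable. For each $j$, with probability tending to one the first $j-1$ projections are inactive, and then $\|\tilde F-\hat F^j\|_{\rm rms}\le2^{1-j}$. Let $j\to\infty$. ∎

## E Proof of Theorem 7.3

First pass to a subsequence along which the left side of (7.2) converges, whenever the gradients are unshattered. Then apply Theorem 7.2 to each input in turn, and concatenate the programs.

**Part (a).** The Wasserstein distance between two empirical laws is at most the rms distance between the arrays. Hence the limiting laws of the approximating programs form a Cauchy sequence, and the empirical law of $(F^\xi_\alpha)_\xi$ converges to their limit. Given the embeddings, the outputs are Gaussian with covariance $F^{\xi\top}F^{\bar\xi}/n$, which therefore converges.

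**Part (b).** Fix an input. Let $\mathcal T$ denote smoothing in all of $\vartheta$, with parameters $t$ and $\rho=\sqrt{1-t^2}$. Let $e_d$ be the mean square rms norm of the degree-$d$ Hermite part of $F$. Then $\mathbb E\|\nabla_\vartheta f\|^2=\sum de_d$, and the expectation in (7.1) equals $2\sum d(1-\rho^{d-1})e_d$.

Including the gradient in $v$,
$$\mathbb E\|\nabla_{\vartheta,v}(f-\mathcal Tf)\|^2=\sum_{d\ge1}(d+1)(1-\rho^d)^2e_d\le2\sum_dd(1-\rho^{d-1})e_d+2(1-\rho)\sum_dde_d.$$
By assumption, the limsup of this is small when $t$ is small. Fix such a $t$.

For a program $\hat F$ with readout $\hat g=v^\top\hat F/\sqrt n$,
$$\mathbb E\|\nabla_{\vartheta,v}\mathcal T(f-\hat g)\|^2\le\max_d\big[(d+1)\rho^{2d}\big]\ \mathbb E\|F-\hat F\|_{\rm rms}^2.$$
Theorem 7.2 makes this small.

Finally, take independent untrained copies $\vartheta^1,\dots,\vartheta^J$ and set
$$\hat f=\frac1J\sum_{\ell\le J}\hat g(\rho\vartheta+t\vartheta^\ell,v).$$
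This is the readout of a program. Given $(\vartheta,v)$, the gradients of its summands are independent, with mean $\nabla\mathcal T\hat g$. Their second moments are bounded in $n$, because the nonlinearities are Lipschitz. So the remaining error is $O(1/J)$, uniformly in $n$.

By the canonical decomposition, the NTK of $\hat f$ is a polynomial in normalized inner products of forward and backward vectors. Fact 2.1 gives it a deterministic limit. By Cauchy–Schwarz, its $L^1$ distance from $\Theta$ has limsup $O(\sqrt\varepsilon)$. These limits are therefore Cauchy as $\varepsilon\to0$, and $\Theta$ converges in probability to their limit.

**Part (c).** Suppose (7.2) holds. By Jensen's inequality it also holds for the gradient $X_t$ of $F_t/\sqrt n$. For any transcript,
$$\big\|\mathbb E_{\zeta,v}X_DX_D^\top\big\|_{\rm op}\le\mathbb E\big[\|\mathbb E_vX_tX_t^\top\|_{\rm op}\,\big|\,D\big],$$
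and the right side tends to zero in $L^1$. So in Appendix D, with $s=2$, we may maximize over the blocks of $\mathbb E|X_D|^2$ only, at a cost of $o(1)$. We make this choice when extracting the subsequence. The resulting programs contain no transposes, and the averaging in (b) introduces none.

Conversely, consider a program with smooth Lipschitz nonlinearities and no transposes. Each block of its gradient $\hat X$ is a bounded sum of terms $(A^\top v)z^\top/n$. Here $z$ is a forward vector and $A$ is the Jacobian of the embedding with respect to $Wz$. Neither depends on $v$. Both $\|A\|_{\rm op}$ and $\|z\|_{\rm rms}$ are bounded by polynomials in the norms of the parameters. Hence $\mathbb E\|\mathbb E_v\hat X\hat X^\top\|_{\rm op}=O(1/n)$.

The map $X\mapsto(\mathbb E\|\mathbb E_vXX^\top\|_{\rm op})^{1/2}$ is a seminorm bounded by $(\mathbb E\|X\|^2)^{1/2}$. So the approximation in (b) by such programs implies (7.2). ∎
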